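# Full horizon optimal control of electrowetting on dielectric with pinning: Global solutions through splitting and merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-continuous, inertia-free sharp interface model of electrowetting on dielectric (EWOD) is considered. It is a planar Hele-Shaw flow with surface tension, positive viscous contact line friction, and a complementarity condition for pinning. For every initial set of finite area and perimeter, and every control with values in a compact set of continuous forcing profiles, a solution is constructed on the whole time interval, with no restriction on topological changes. Solutions are defined as limits of approximate solutions. At almost every time their contact line consists of locally $H^2$ arcs, on which the pressure boundary condition and the pinning condition hold pointwise almost everywhere. No convergence of perimeters is assumed. As a consequence, optimal controls exist over the full horizon, with the free boundary among the unknowns, when switching is penalized or limited. For uniformly Lipschitz profiles, every solution coincides with a regular solution as long as the latter exists.

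*2020 Mathematics Subject Classification:* 35R35, 49J20, 76D27, 49Q20, 35D30.

*Keywords:* Electrowetting on dielectric, contact line pinning, Hele-Shaw flow, topological changes, weak-strong uniqueness, optimal control of free boundary problems.

## 1. Introduction

This paper concerns the motion and control of droplets in an EWOD device. Such a device transports, splits and merges liquid between two close parallel plates by switching electrodes. Our state system is the time-continuous form of the model in [24, 25]:

$$\beta\mathbf u+\nabla p=0,\qquad \operatorname{div}\mathbf u=0\qquad\text{in }\Omega(t),\tag{1.1a}$$
$$V=\mathbf u\cdot\nu\qquad\text{on }\Gamma(t),\tag{1.1b}$$
$$p=\kappa+E+\lambda+DV\qquad\text{on }\Gamma(t),\tag{1.1c}$$
$$|\lambda|\le P,\qquad \lambda V=P|V|\qquad\text{on }\Gamma(t).\tag{1.1d}$$

Here $\Omega(t)\subset\mathbb R^2$ is the liquid region. Its contact line $\Gamma(t)$ has outer normal $\nu$, normal velocity $V$ and curvature $\kappa$, positive for discs. The forcing $E$ is the control, $\lambda$ is the pinning force, and $\beta,D>0$ and $P\ge0$ are constants. We omit the inertial term of the original model, whose coefficient is small compared with $\beta$.

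Antil, Hintermüller, Nochetto, Surowiec and Wegner [4] study the control of a time-discrete version of this model. They formulate the problem over all time steps, with the interfaces as decision variables, but leave the existence of an optimal control open and optimize one step at a time. They also point out that splitting and merging are treated only heuristically, because the curvature in (1.1c) loses its meaning at these events.

We remove both obstacles for (1.1), with forcing profiles that range over a compact set of continuous functions.

1. Solutions exist on the whole time interval for every initial set of finite area and perimeter and every control. Conditions (1.1c) and (1.1d) hold pointwise almost everywhere (Theorem 2.4).
2. The full horizon control problem has a minimizer if switching is penalized or limited (Theorem 2.5). The target may have a different topology from the initial set.
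3. For uniformly Lipschitz profiles, the solution is unique as long as a regular solution exists (Theorem 2.6).

There are two difficulties. First, the dissipation does not bound the curvature, as a tiny circular droplet at rest shows. A sequence of solutions may develop thin films of liquid or air, or clouds of small droplets. Second, (1.1d) is nonlinear in quantities that converge only weakly, so a fast vibration of the contact line could reduce the friction in the limit. The usual remedy is an energy balance, and this is lost when films rupture.

We therefore work from inside the liquid, with the distance $d$ to the air. The dissipation does bound the curvature multiplied by the radius of the largest touching inscribed disc. Together with a local regularity lemma, this controls the boundary that is visible from the bulk of the liquid. In the limit, $\partial_t d$ dominates the weak limit of the velocities near the contact line, and equality forces (1.1d). Conservation of area then forces equality.

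The closest existence result is due to Chambolle and Laux [8], following Otto [20]. They treat $D=P=0$ in any dimension and obtain varifold solutions, with the force balance tested against solenoidal fields. Their formulation on the actual boundary assumes convergence of perimeters, as in [15]. For the two-phase Mullins–Sekerka flow, whose potential is defined on a fixed domain, this assumption was removed in [21, 12]. None of these models has pinning. With pinning, one time step of the EWOD model is analyzed in [24], and quasistatic drops are treated in [1]. Diffuse interface and precursor film models are studied in [19, 6, 3]. We know of no earlier global existence theorem for (1.1) with general data.

Several tools are borrowed. Lemma 3.1 adapts the argument of Montiel and Ros [17], which Julin and Niinikoski [13] made quantitative for constant pressure. Describing an evolution by its distance function goes back to Soner [23]. Alternating smooth motion with a length-reducing modification is Brakke's idea [7, 14], and our modification is the filter of Chan and Esedoḡlu [9]. We use Young measures in time as in [22], and Minty's monotonicity argument. The uniqueness proof follows the relative energy method of [10, 11].

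Section 2 contains the definitions and main results. Section 3 proves compactness at a fixed time. Section 4 constructs solutions and optimal controls, and Section 5 proves the uniqueness theorem.

## 2. Mathematical framework and main results

### 2.1 Droplets with singular boundary

Let $\Omega\subset\mathbb R^2$ be open with finite area. We write $\chi$ for its characteristic function and $d=\operatorname{dist}(\cdot,\mathbb R^2\setminus\Omega)$. We call $\Omega$ *regular* if it is bounded and of class $C^{1,1}$.

The *contact line* $\Gamma$ is the set of pairs $(y,\nu)\in\partial\Omega\times S^1$ with the following property. In Cartesian coordinates with origin $y$ and second axis $\nu$, there are $a,b>0$ and $f\in H^2(-a,a)$, with $f(0)=f'(0)=0$ and $|f|<b/2$, such that
$$\operatorname{graph}f\subset\partial\Omega,\qquad \{|x_1|<a,\ -b<x_2<f(x_1)\}\subset\Omega .$$
Two such graphs for the same pair agree near the origin. These charts make $\Gamma$ a one-dimensional manifold, with arclength $s$, curvature $\kappa\in L^2_{\rm loc}(\Gamma)$ and total length $L$. They also make $\widehat\Omega=\Omega\sqcup\Gamma$ a surface with boundary. A slit is counted twice, and the tip of a cusp is omitted. We call the components of $\Gamma$ *walls*. Functions with gradient in $L^2(\Omega)$ have traces in $L^2_{\rm loc}(\Gamma)$.

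**Definition 2.1.** The set $\Omega$ is *admissible* if $L<\infty$ and:

(a) whenever $y\in\partial\Omega$ is nearest to some $x\in\Omega$, the pair $(y,(y-x)/|y-x|)$ belongs to $\Gamma$;

(b) $\int_\Omega\operatorname{div}B=\int_\Gamma B\cdot\nu$ for all $B\in C^1_c(\mathbb R^2;\mathbb R^2)$.

By (b), $\Gamma$ covers the reduced boundary up to a set of zero length. For a.e. $x\in\Omega$ the pair in (a) is unique, and we denote it by $\Pi(x)$. Put
$$\Phi(y,\nu,r)=y-r\nu,\qquad \rho(y,\nu)=\sup\{r\ge0:d(y-r\nu)=r\},\qquad J=(1-\kappa r)1_{\{r<\rho\}} .$$
Wherever $\Gamma$ is twice differentiable, hence a.e., we have $\rho>0$ and $\rho\kappa\le1$. If $0<r<\rho$, then $y$ is the only nearest point of $y-r\nu$. The map $\Phi$ is locally Lipschitz in the parameter $\int(1+|\kappa|)\,ds$. Thus (a) and the area formula give
$$\int_\Omega\phi\,dx=\int_\Gamma\int_0^\infty(\phi\circ\Phi)\,J\,dr\,ds .\tag{2.1}$$

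### 2.2 The EWOD model at a fixed time: Weak form

Let $\mathcal E_{ad}$ be a nonempty compact subset of $C_0(\mathbb R^2)$. The main example is $E=\sum_{j=1}^m e_jb_j$, with continuous electrode profiles $b_j$ and $e$ in a compact subset of $\mathbb R^m$. On/off actuation is included.

With $F(z)=D^{-1}\operatorname{sign}(z)(|z|-P)_+$, conditions (1.1c) and (1.1d) are equivalent to $V=F(p-\kappa-E)$. A *state* on an admissible set $\Omega$ for $E\in\mathcal E_{ad}$ is a triple $(p,\mathbf u,V)$ with $\mathbf u=-\nabla p/\beta\in L^2(\Omega)$ and $V\in L^2(\Gamma)$ such that
$$\int_\Omega\mathbf u\cdot\nabla q=\int_\Gamma Vq\quad\text{for all bounded $q$ with }\nabla q\in L^2(\Omega),\tag{2.2a}$$
$$V=F(p-\kappa-E)\quad\text{a.e. on }\Gamma.\tag{2.2b}$$
Condition (2.2a) says that $\operatorname{div}\mathbf u=0$, that $\mathbf u\cdot\nu=V$, and that no liquid passes through the singular part of the boundary.

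**Lemma 2.2.** *The velocities $(\mathbf u,V)$ of a state are determined by $(\Omega,E)$. On a regular set a state exists.*

*Proof.* Test the difference of two copies of (2.2a) with $\arctan(p_1-p_2)$. Since $F$ is nondecreasing, $\nabla p_1=\nabla p_2$, and hence $V_1=V_2$. For existence, minimize the convex coercive functional
$$\frac1{2\beta}\int_\Omega|\nabla p|^2+\frac1{2D}\int_\Gamma(|p-\kappa-E|-P)_+^2$$
over $H^1(\Omega)$. ∎

We set $v=V\circ\Pi$, extend $\mathbf u$ and $v$ by zero, and define
$$K=1+\int_\Omega|\nabla p|^2+\int_\Gamma V^2,\qquad Q=\beta\int_\Omega|\mathbf u|^2+\int_\Gamma\big(DV^2+P|V|+EV\big).$$
On a regular set, (2.2a) extends to all $q\in H^1(\Omega)$. Taking $q=p$ and using Young's inequality gives
$$Q=-\int_\Gamma\kappa V,\qquad cK-C(1+L)\le Q\le C(K+L).\tag{2.3}$$

### 2.3 Flows and the control problem

Fix $T>0$ and a set $\Omega_0$ of finite area and perimeter. A *control* is a measurable map $E:(0,T)\to\mathcal E_{ad}$. The set $\mathcal U$ of controls carries the metric of $L^1(0,T;C_0(\mathbb R^2))$.

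A smooth solution of (1.1) satisfies $L'=-Q$, $\partial_t\chi+\operatorname{div}\mathbf u=0$ and $\partial_td=v$. We allow small errors in these relations, as well as sudden decreases of $L$ and increases of $d$.

**Definition 2.3.** Let $(\Omega(t))_{t\in[0,T]}$ be regular sets, equipped with their states for $E(t)$. Assume that $d,\mathbf u,v$ are jointly measurable and that $L,K,Q\in L^1(0,T)$. The family is an *$\varepsilon$-solution* if
$$L(t)+\int_0^tQ\le\operatorname{Per}(\Omega_0)+\varepsilon,\tag{2.4a}$$
$$\Big|\int_{\Omega(t)}\phi(\cdot,t)-\int_{\Omega_0}\phi(\cdot,0)-\int_0^t\!\!\int(\chi\,\partial_t\phi+\mathbf u\cdot\nabla\phi)\Big|\le\varepsilon\|\phi\|_{C^1},\tag{2.4b}$$
$$\partial_t(d+a)\ge v+b\quad\text{in the sense of distributions},\tag{2.4c}$$
for all $t$, all $\phi\in C^1_b(\mathbb R^2\times[0,T])$, and some $a,b$ with $\|a\|_{L^\infty}+\|b\|_{L^1}\le\varepsilon$.

A family of open sets $\Omega(t)$, defined for a.e. $t$, is a *flow* for $E$ if there are $\varepsilon_n\to0$, controls $E_n\to E$, and $\varepsilon_n$-solutions for $E_n$ such that $d_n\to d$ in $L^1_{\rm loc}(\mathbb R^2\times[0,T])$.

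**Theorem 2.4 (Global existence and pointwise laws).** *For every control $E$ there is a flow. Every flow has the following properties.*

*(i) For a.e. $t$, the set $\Omega(t)$ is admissible and carries a state $(p,\mathbf u,V)$ for $E(t)$. In particular, (1.1c) and (1.1d) hold a.e. on $\Gamma(t)$.*

*(ii) The function $\chi$ has a representative in $C([0,T];L^1(\mathbb R^2))$ with $\chi(0)=\chi_{\Omega_0}$, and the area is constant. Moreover, $\mathbf u\in L^2(\mathbb R^2\times(0,T))$ and*
$$\partial_t\chi+\operatorname{div}\mathbf u=0,\qquad \partial_td=v+\mathfrak s,$$
*where $\mathfrak s$ is a nonnegative singular measure.*

*(iii) For a.e. $t$, $\ L(t)+\int_0^tQ\le\operatorname{Per}(\Omega_0)$.*

The measure $\mathfrak s$ allows for the jump of $d$ when a bubble collapses or an air film disappears.

The full horizon control problem is
$$\min\ \mathcal J(\chi)+\mathcal R(E)\quad\text{over controls $E$ and flows for $E$.}\tag{P}$$

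**Theorem 2.5 (Optimal controls).** *If $E^k\to E$ in $\mathcal U$ and $\Omega^k$ is a flow for $E^k$, then a subsequence of $\chi^k$ converges in $C([0,T];L^1)$ to the characteristic function of a flow for $E$.*

*Suppose that $\mathcal J$ and $\mathcal R$ take values in $[0,\infty]$, that $\mathcal J$ is lower semicontinuous on flows for this convergence, and that $\mathcal R$ has compact sublevel sets in $\mathcal U$. If the objective is finite for some pair, then (P) has a minimizer.*

For finitely many electrodes, one may take $\mathcal R=\frac\zeta2\int_0^T|e|^2+\zeta'\operatorname{Var}(e)$ with $\zeta\ge0$ and $\zeta'>0$. One may also take the first term alone, restricted to step functions with at most a given number of switches.

Examples of $\mathcal J$ are $\|\chi(T)-\chi_{\rm target}\|_{L^1}$, its time-integrated version, and the first time at which $\chi$ enters a closed target set. The last choice gives time-optimal splitting or merging whenever the target can be reached. If $\Omega_0$ is bounded, then (ii) and (iii) bound the second moments of all flows, so barycenter matching and tracking are covered too.

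A *regular solution* on $[0,T^*]$ is a family of regular sets $\Omega^*(t)$ with $\Omega^*(0)=\Omega_0$ and the following two properties. Locally in time, $\partial\Omega^*(t)$ is a normal graph $h^*(\sigma,t)$ in a tubular neighborhood of a fixed smooth closed curve, possibly disconnected, with $h^*$ and $\partial_\sigma h^*$ Lipschitz in $(\sigma,t)$. For a.e. $t$, its normal velocity is the velocity $V^*$ of the state for $E(t)$. Jumps of the curvature and switching in time are allowed.

**Theorem 2.6 (Weak-strong uniqueness).** *Let $E(t)$ be Lipschitz in space, uniformly in $t$, and suppose that a regular solution exists on $[0,T^*]\subset[0,T]$. Then every flow for $E$ satisfies $\Omega(t)=\Omega^*(t)$ for a.e. $t\le T^*$.*

## 3. Compactness at a fixed time

In this section all regular sets satisfy $L\le L_*$. Constants $C$ depend only on $L_*,\beta,D,P$ and $\mathcal E_{ad}$. In particular, $|\Omega|$, $\rho$ and the diameters of the components of $\Omega$ are at most $C$.

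### 3.1 A weighted curvature estimate

**Lemma 3.1.** *For a state on a regular set and every $\delta>0$,*
$$|p|\le C\sqrt K\,d^{-2},\qquad|\nabla p|\le C\sqrt K\,d^{-1}\quad\text{in }\Omega,\tag{3.1}$$
$$\int_\Gamma\rho^2\kappa^2\le CK,\tag{3.2}$$
$$|\{0<d\le\delta\}|\le C\delta\sqrt K,\qquad\int_{\{d\le\delta\}}|v|\le C\delta K,\tag{3.3}$$
$$\int v_-\le C\delta K+C_\delta K^{9/10}.\tag{3.4}$$

*Proof.* By (2.2b), $\|p-\kappa\|_{L^2(\Gamma)}^2\le CK$. For a Lipschitz field $B$ and the unit tangent $\tau$,
$$\int_\Gamma\tau\cdot\partial_sB=\int_\Gamma\kappa B\cdot\nu=\int_\Omega(p\operatorname{div}B+B\cdot\nabla p)+\int_\Gamma(\kappa-p)B\cdot\nu .\tag{3.5}$$
Take $B(z)=(z-x)/\max(d(x)^2,|z-x|^2)$. Since $p$ is harmonic, $\int_\Omega p\operatorname{div}B=2\pi p(x)$. This gives the first bound in (3.1). The second follows from the mean value property of $\nabla p$.

Next take $B(z)=z-z_j$ on the $j$th component, where $z_j$ is a point of that component. Then (3.5) gives
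$$\Big|L-2\int_\Omega p\Big|\le C\sqrt K.\tag{3.6}$$
Put $A(r)=\int_r^\rho J\,dr'$. By (2.1) and integration by parts along the normals,
$$\int_\Omega p=\int_\Gamma\kappa A(0)+\int_\Gamma(p-\kappa)A(0)+\int_\Gamma\int_0^\rho A\,\partial_r(p\circ\Phi)\,dr\,ds .$$
We have $2\kappa A(0)=1-(1-\rho\kappa)^2$. We also have $A(r)\le\rho(1+\rho|\kappa|)\sqrt{J(r)}$, because $J$ is nonincreasing and at most $1$ if $\kappa\ge0$, while $1\le J\le1+\rho|\kappa|$ if $\kappa<0$.

Let $X=\|1-\rho\kappa\|_{L^2(\Gamma)}$. By Cauchy–Schwarz and (2.1), the last two integrals are bounded in modulus by $C\sqrt K(1+X)$. With (3.6) we obtain $X^2\le C\sqrt K(1+X)$, which proves (3.2). Since $J\le1+\rho|\kappa|$, (3.3) follows from (2.1).

For (3.4), let $\Gamma_\delta=\{\rho>\delta\}$. Then
$$\int_{\{d>\delta\}}v_-\le C\int_{\Gamma_\delta}V_-(1+\kappa_-).$$
By (2.1), $\|\kappa_-\|_{L^1(\Gamma_\delta)}\le2|\Omega|\delta^{-2}$. By (3.2), $\|\kappa\|_{L^2(\Gamma_\delta)}\le C\sqrt K/\delta$. At points of $\Gamma_\delta$ with $\kappa<0$, (2.2b) gives $DV_-\le|p|+C$. At these points, for $0<\eta\le\delta$,
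$$|p|\le C\sqrt K\eta^{-2}+\sqrt\eta\Big(\int_0^\eta|\nabla p|^2J\,dr\Big)^{1/2}.$$
Hence $\int_{\{d>\delta\}}v_-\le C_\delta(\eta^{-2}\sqrt K+\sqrt\eta\,K)$. Choose $\eta=\delta K^{-1/5}$ and add (3.3). ∎

### 3.2 Regularity seen from the liquid

Let $N=10^4$. For $x\in\Omega$ and $r=d(x)$, let $S(x)$ be the component of $\Omega\cap B(x,Nr)$ containing $x$. The *core* of $x$ is $S(x)\cap B(x,10r)$. We write $e_\varphi=(\cos\varphi,\sin\varphi)$.

**Lemma 3.2.** *There is $\gamma>0$ with the following property. Consider a state on a regular set and a point $x$ which is* good, *meaning that*
$$r|p(x)|+\sqrt{rK}<\gamma,\qquad r=d(x)>0.\tag{3.7}$$
*Then $S(x)=\{x+te_\varphi:0\le t<f(\varphi)\}$, where $r\le f\le Nr$ and $f$ is $2N^2r$-Lipschitz. The set $Y=\{x+f(\varphi)e_\varphi:f(\varphi)<Nr\}\subset\Gamma$ satisfies*
$$r\int_Y\kappa^2\le1,\qquad\int_Y|\kappa|\le N^{-2}.\tag{3.8}$$
*Finally, $|p-p(x)|\le C_1\sqrt K$ in the core of $x$.*

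*Proof.* Let $x=0$ and $h(y)=y\cdot\nu(y)$. Call $y\in\Gamma$ *visible* if $[0,y)\subset\Omega$. In that case $h(y)\ge0$. Let $R$ be the smaller of $Nr$ and the infimum of $|y|$ over visible points with $h(y)\le r/2$. Let $Y'$ be the set of visible points in $B_R$.

On $Y'$ we have $ds=|y|^2h^{-1}d\varphi\le2N^2r\,d\varphi$. For $y=|y|e_\varphi\in Y'$, integration along the ray and (3.1) give
$$|p(y)-p(0)|^2\le CK+2\log(2N)\int_{r/2}^{|y|}|\nabla p(te_\varphi)|^2\,t\,dt .$$
Therefore $r\int_{Y'}\kappa^2\le C(r^2p(0)^2+rK)\le C\gamma^2$ and $\int_{Y'}|\kappa|\le C\gamma$. Fix $\gamma$ so that (3.8) holds for $Y'$.

A limit $y\in\overline{B_R}$ of visible points is visible. Otherwise the segment $[0,y]\subset\overline\Omega$ would first meet $\Gamma$ tangentially, at a visible point of $B_R$ with $h=0$. Visibility is also an open condition where $h>0$. So $Y'$ is a union of components of $\Gamma\cap B_R$. Each of these has a point nearest to $0$, where $h=|y|\ge r$. Since $|\partial_sh|\le Nr|\kappa|$, we get $h\ge3r/4$ on $Y'$.

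Suppose that $R<Nr$. Then there is a visible $y$ with $|y|=R$ and $0\le h(y)\le r/2$. At this point $\Gamma$ crosses $\partial B_R$, so there are $y_k\in\Gamma\cap B_R$ tending to $y$. The first points of $\Gamma$ on the segments $[0,y_k]$ belong to $Y'$, and they tend to $y$ because $y$ is visible. Hence $h(y)\ge3r/4$, a contradiction.

Thus $R=Nr$. Let $f(\varphi)$ be the first exit distance in the direction $e_\varphi$, truncated at $Nr$. It is continuous and satisfies $|f'|\le f^2/h$ where $f<Nr$. This gives the description of $S(x)$, with $Y=Y'$.

After scaling, $S(x)$ is a uniformly Lipschitz domain. In it, $p$ is harmonic with Neumann datum $-\beta V$ on $Y$. The De Giorgi–Stampacchia estimate up to a Lipschitz Neumann boundary (see [18], applied after a cutoff) and Poincaré's inequality bound the oscillation of $p$ in the core by $C(\|\nabla p\|_{L^2}+\sqrt r\,\|V\|_{L^2})$. ∎

We call the components of $Y$ the *chords* of $x$. By (3.8), each chord is an arc with both ends on $\partial B(x,Nr)$, and it stays within $3r/N$ of each of its tangent lines.

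### 3.3 Limit droplets

**Proposition 3.3.** *Consider states on regular sets $\Omega_n$ for $E_n\to E$ in $\mathcal E_{ad}$. Assume that $K_n\to\bar K<\infty$, $Q_n\to\bar Q$, $d_n\to d$ locally uniformly, $\mathbf u_n\rightharpoonup\mathbf u$ in $L^2$, and $v_n\rightharpoonup\mu$ weakly-$*$ as measures. Put $\Omega=\{d>0\}$.*

*(i) The set $\Omega$ is admissible, $\chi_n\to\chi$ in $L^1_{\rm loc}$, $L\le\limsup L_n$, and $\int_\Gamma\rho^2\kappa^2\le C\bar K$.*

*(ii) The field $\mathbf u$ vanishes outside $\Omega$ and equals $-\nabla p/\beta$ in $\Omega$. There is $V\in L^2(\Gamma)$ satisfying (2.2a), and $K\le\bar K$, $Q\le\bar Q$.*

*(iii) The singular part of $\mu$ is nonnegative. Its density satisfies*
$$\mu^a\ge V\circ\Pi\quad\text{a.e. in }\ \Omega^\flat:=\Phi\big(\{0<r<\rho,\ r(\kappa+2P)<1\}\big).$$
*If equality holds a.e. in $\Omega^\flat$, then $(p,\mathbf u,V)$ is a state for $E$.*

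The proof occupies the rest of this section. We pass to subsequences freely.

The limit $d$ is the distance function of $\Omega$. By (3.3), $\chi_n\to\chi$ in $L^1_{\rm loc}$, and $\mathbf u$ and $\mu$ vanish outside $\Omega$. The components of $\Omega$ are bounded, since their compact connected subsets eventually lie in $\Omega_n$. By (3.1), $p_n\to p$ locally uniformly in $\Omega$, and (3.1) holds for $p$ with $\bar K$ in place of $K$.

Call $x\in\Omega$ good if (3.7) holds with $\bar K$. Then $x$ is good for $\Omega_n$ when $n$ is large. Every uniform limit of the radial functions $f_n$ is the truncated first exit distance $f$ of $\Omega$, so $f_n\to f$. On compact subsets of $\{f<Nr\}$ the convergence is weak in $H^2$ and strong in $C^1$. Hence the conclusions of Lemma 3.2 hold for $\Omega$, and the chords of $x$ are arcs of $\Gamma$.

The pressures, pulled back radially to a disc, are bounded in $H^1$. On compact subarcs of a chord, parametrized by $\varphi$, we therefore have
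$$p_n\to p,\qquad\kappa_n\rightharpoonup\kappa,\qquad V_n\rightharpoonup V\qquad\text{in }L^2.\tag{3.9}$$
Testing (2.2a) with $q1_{S_n(x)}$, where $q\in C_c^1(B(x,Nr))$, identifies $V$ as the normal trace of $\mathbf u$. So $V$ does not depend on $x$.

Let $(y,\nu)$ be either a point of $\Gamma$ or a pair as in Definition 2.1(a). Put $x_t=y-t\nu$. As $t\downarrow0$, we have $d(x_t)/t\to1$, and the gradient bound in (3.1) gives $p(x_t)=O(|\log t|)$. So $x_t$ is good for small $t$, and $y$ lies on one of its chords, with normal $\nu$. This proves Definition 2.1(a) and shows that chords cover $\Gamma$.

Disjoint compact subarcs of $\Gamma\subset\mathbb R^2\times S^1$ have disjoint approximating arcs for large $n$. Thus the length, $\int|V|$ and $\int V^2$ are lower semicontinuous. This gives $L\le\limsup L_n$ and $K\le\bar K$. By a partition of unity, (2.2a) holds for $q\in H^1(\Omega)$ with compact support in $\widehat\Omega$.

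### 3.4 No flux through the singular boundary

**Lemma 3.4.** *For every component $O$ of the limit set $\Omega$, there are functions $0\le\omega_k\le1$ with compact support in $\widehat\Omega$ such that $\omega_k\to1_O$ in $H^1(\Omega)$.*

*Proof.* Fix $x_0\in O$ and $k>|p(x_0)|$. Let $A$ be the component of $\{|p|<k\}$ containing $x_0$. Choose $\delta<d(x_0)$ so small that every point of $\Omega$ with $d\le2\delta$ and $|p|\le k+2C_1\sqrt{\bar K}$ is good. Call a wall *short* if its length is less than $\delta$.

*Step 1.* Every $x\in A$ with $d(x)\le\delta$ lies in the core of a good point $x'$ for which one of the following holds:

(α) $d(x')\ge\delta$;

(β) two chords of $x'$ meet $B(x',5d(x'))$.

Start with $x'=x$. Suppose that $x'$ is good, has $x$ in its core, and satisfies neither alternative. Let $r=d(x')$, let $y$ be a nearest boundary point, and put $x''=2x'-y$. Only the chord through $y$ meets $B(x',5r)$, and it is nearly straight. Hence $1.9r\le d(x'')\le2r$.

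Both $x$ and $x''$ lie in the core of $x'$. So $|p(x'')|\le k+2C_1\sqrt{\bar K}$, and $x''$ is good. The core of $x'$ is connected and lies in $B(x'',11r)$, so it is contained in the core of $x''$. Replace $x'$ by $x''$. The procedure stops after finitely many steps.

*Step 2.* Call $z\in\Omega$ *trapped* if, for some short wall, the directions of the rays from $z$ that first leave $\Omega$ through this wall have outer measure greater than $\pi/2$. We claim that no point of $A$ is trapped.

The part of a short wall at distance at least $\delta$ from $z$ accounts for an angle of at most $1$. So no point with $d\ge\delta$ is trapped. In case (α), no point of the core of $x'$ is trapped either. Indeed, exits at distance less than $\delta$ occur on chords that meet $B(x',11d(x'))$, and these are longer than $\delta$.

In case (β), put $r=d(x')$. The two chords occupy disjoint intervals of directions from $x'$, each of length at least $\pi-11/N$. In suitable coordinates they are therefore graphs of slope at most $12/N$, one on each side of $x'$. Any other chord is nearly straight and has its ends at most $22r$ apart, so it avoids $B(x',Nr/2)$.

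From any point of the core, each ray at an angle of at least $\pi/10$ to the horizontal thus exits through one of the two chords. Each of them receives an angle of at least $4\pi/5$, and at most $2\pi/5$ remains. Hence either all points of the core are trapped or none is, according to whether one of the two chords lies in a short wall.

Being trapped is therefore locally constant on the connected set $A$. Since $x_0$ is not trapped, the claim follows. A point $x\in A$ with $d(x)\le\delta$ is good and sees its nearest chord under an angle close to $\pi$. Its nearest walls are therefore not short.

*Step 3.* At most $L_*/\delta$ walls are not short. Each is a closed curve or an open arc of finite length. Let $\Sigma\subset\mathbb R^2$ be the finite set of their end points.

Suppose that $x_j\in A$ tends to a point of $\partial\Omega\setminus\Sigma$. Along a subsequence, the nearest points of $x_j$ lie on one wall and converge within that wall. Then $x_j$ converges in $\widehat\Omega$. So $A$, with any neighborhood of $\Sigma$ removed, is relatively compact in $\widehat\Omega$.

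Finite sets have zero capacity in the plane. Choose a Lipschitz function $0\le\psi\le1$ that vanishes near $\Sigma$ and satisfies $\|1-\psi\|_{H^1(\mathbb R^2)}\le1/k$. Put
$$\omega_k=(1-2|p|/k)_+\,1_A\,\psi .$$
Then $\|\nabla\omega_k\|_{L^2}\le(2\sqrt{\bar K}+1)/k$, and the sets $A$ exhaust $O$ as $k\to\infty$. ∎

Apply the local form of (2.2a) to $\omega_kq$ and the divergence theorem to $\omega_kB$. Let $k\to\infty$ and sum over the components. This proves (2.2a) and Definition 2.1(b).

It follows that $\int_{\Gamma_n}qV_n\to\int_\Gamma qV$ for $q\in C^1_c(\mathbb R^2)$. By density, $\int_{\Gamma_n}E_nV_n\to\int_\Gamma EV$. Hence $Q\le\bar Q$, and (ii) is proved.

### 3.5 A criterion for the pinning condition

It remains to prove (iii) and the last bound in (i).

Regard $m_n=J_n\,ds\,dr$ and $M_n=V_nm_n$ as measures on $\mathbb R^2\times S^1\times(0,\infty)$. They are bounded by (3.3), so we may assume that they converge weakly-$*$ to $m$ and $M$. On the supports of these limits, $d(y)=0$ and $d(y-r\nu)=r$. They are thus carried by $\{(y,\nu)\in\Gamma,\ r\le\rho\}$. Testing with $\phi\circ\Phi$ for $\phi\in C_c(\Omega)$ gives
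$$\Phi_\#m=\chi\,dx,\qquad\Phi_\#M=\mu.\tag{3.10}$$

Fix $(y,\nu,r)$ with $0<r\le\rho$, and a good point $x$ strictly between $y$ and $y-r\nu$. For any sufficiently close triple in the support of $m_n$, the associated inscribed disc of $\Omega_n$ contains $x$. The boundary point of that triple therefore lies on a chord of $x$ in $\Omega_n$. So we may compute $m$ and $M$ locally in the coordinates $(\varphi,r)$. In these coordinates the length elements converge uniformly, (3.9) holds, and $J_n$ is bounded in $L^2$.

In particular, $m\ll ds\,dr$, so $m$ is carried by $\{r<\rho\}$. On this set $\Phi$ is injective. Comparing (3.10) with (2.1) yields
$$J_n\rightharpoonup J\quad\text{on }\{r<\rho\}.\tag{3.11}$$
The expression
$$\frac12\int_\Gamma\rho^2\kappa_-^2\,ds=\int_\Gamma\int_0^\infty(J-1)_+^2\,\frac{dr}r\,ds$$
is convex in $J$. Together with $\rho\kappa\le1$, this passes (3.2) to the limit and completes (i).

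Put $g_n=p_n-E_n$, $g=p-E$ and $X_n=1_{\{r\ge\rho_n\}}$. Let $X_n\rightharpoonup\theta$ and $V_nX_n\rightharpoonup a$ in $L^2$. For each constant $z$, monotonicity of $F$ gives $(V_n-F(z))(g_n-\kappa_n-z)\ge0$. Therefore
$$(V_n-F(z))\,J_n\ge(V_n-F(z))\big(1-r(g_n-z)\big)(1-X_n).$$
Since $g_n\to g$ strongly, we obtain
$$M-F(z)\,m\ge\big(1-r(g-z)\big)\big(V-F(z)+\theta F(z)-a\big)\,ds\,dr .\tag{3.12}$$
So the singular part of $M$ is nonnegative. If $M^a$ is its density, (3.10) gives $\mu\ge(M^a/J)\circ\Phi^{-1}\,dx$. In particular, the singular part of $\mu$ is nonnegative.

At a.e. point of $\{r<\rho\}$, (3.12) holds for the densities for all rational $z$, and hence for all real $z$. Taking $z=g-\kappa$ gives
$$M^a/J\ge V+\theta F(g-\kappa)-a .$$
By (3.9) and (3.11), $(1-\kappa_nr)X_n=1-\kappa_nr-J_n\rightharpoonup0$ on $\{r<\rho\}$. That is, $\kappa_nX_n\rightharpoonup\theta/r$. From $DV_n\le g_n-\kappa_n+P$ we infer $Da\le\theta(g-1/r+P)$. Also $DF(g-\kappa)\ge g-\kappa-P$. Altogether,
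$$\mu^a\circ\Phi\ \ge\ \frac{M^a}J\ \ge\ V+\frac\theta D\Big(\frac1r-\kappa-2P\Big).\tag{3.13}$$
This proves the inequality in (iii).

Suppose that $\mu^a=V\circ\Pi$ a.e. in $\Omega^\flat$. On the corresponding set of rays, (3.13) gives $M^a=JV$ and $\theta=0$. Then $X_n\to0$ strongly there, so $a=0$. Inequality (3.12) becomes
$$(V-F(z))(g-\kappa-z)\ge0\qquad\text{for all }z\in\mathbb R.$$
Letting $z\to g-\kappa$ from both sides gives $V=F(g-\kappa)$. Almost every normal ray has an initial segment in $\Omega^\flat$, so (2.2b) holds. Proposition 3.3 is proved. ∎

## 4. The evolution problem via limiting approximation

### 4.1 A class of approximating evolutions

Let $G$ have finite area and perimeter, and let $\Lambda>0$. By the direct method, the functional $\operatorname{Per}(H)+\Lambda|H\triangle G|$ has a minimizer $G^\Lambda$. It is a $\Lambda$-minimizer of perimeter. By the planar regularity theory and the density estimates [16, Chapters 21 and 28], it has a bounded open representative of class $C^1$. The first variation gives $|\kappa|\le\Lambda$, so $G^\Lambda$ is regular.

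If a disc $B$ of radius $r>2/\Lambda$ lies in $G$ up to a null set, then it lies in $G^\Lambda$. Indeed, every $H\subset B$ satisfies $\operatorname{Per}(H)\ge2|H|/r$, so
$$\Lambda|B\setminus G^\Lambda|\le\operatorname{Per}(G^\Lambda\cup B)-\operatorname{Per}(G^\Lambda)\le\operatorname{Per}(B)-\operatorname{Per}(G^\Lambda\cap B)\le\frac2r|B\setminus G^\Lambda| .$$

**Proposition 4.1.** *Let the control $E$ be a right-continuous step function and let $0<\varepsilon\le1$. There is a $C\varepsilon$-solution for $E$, with $C$ independent of $E$ and $\varepsilon$.*

*Proof.* We first check that the velocities depend continuously on $t$ when a regular set is deformed by $\mathrm{id}+tB$, with $B\in C_c^\infty$ and $E$ fixed. Pull the problem back to the undeformed set. Its coefficients and the datum $\kappa+E$ are continuous in $t$ in the uniform norm, and the pressures are bounded in $H^1$ by coercivity. Test with the difference of two pressures and use
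$$(F(a)-F(b))(a-b)\ge D|F(a)-F(b)|^2 .$$
This shows that $\nabla p$ and $V$ are continuous in $L^2$.

Let $\Lambda=2/\varepsilon$. We define times $t_\alpha$ and sets $G_\alpha$ by transfinite recursion, starting from $t_0=0$ and $G_0=\Omega_0$.

Given $t_\alpha$ and $G_\alpha$, put $\Omega(t_\alpha)=G_\alpha^\Lambda$, and stop if $t_\alpha=T$. Otherwise choose $B\in C_c^\infty$ with $B\cdot\nu$ close to $V$ in $L^2(\Gamma(t_\alpha))$. Set
$$\Omega(t)=(\mathrm{id}+(t-t_\alpha)B)(\Omega(t_\alpha)),\qquad t_\alpha\le t<t_{\alpha+1}.$$
Choose $t_{\alpha+1}\in(t_\alpha,T]$ so close to $t_\alpha$ that these maps are uniformly bi-Lipschitz, $E$ is constant on the step, and the normal velocity $W$ of the motion satisfies
$$\int_{\Gamma(t)}(1+|\kappa|)\,|W-V|\le\varepsilon.\tag{4.1}$$
At a limit ordinal, let $t_\alpha$ be the supremum of the earlier times. For every $\alpha>0$, let $G_\alpha$ be the $L^1$ limit of $\Omega(t)$ as $t\uparrow t_\alpha$.

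We show by induction that these limits exist and that
$$L(t)+\Lambda\sum_{t_\alpha\le t}|G_\alpha^\Lambda\triangle G_\alpha|+\int_0^tQ\le\operatorname{Per}(\Omega_0)+\varepsilon t.\tag{4.2}$$
Within a step, $L'=\int\kappa W\le-Q+\varepsilon$ by (2.3) and (4.1). Suppose that (4.2) holds for $t<t_\alpha$. By (2.3) and Gronwall's lemma, $L$, $\int K$ and the second term of (4.2) are bounded by a constant. The $L^1$ variation of $\chi$ is at most $\iint|W|$ plus the sum of the jumps, so it is finite and $G_\alpha$ exists. Lower semicontinuity of the perimeter and minimality of $G_\alpha^\Lambda$ give (4.2) at $t_\alpha$.

The times increase strictly, so $T$ is reached at a countable ordinal. Now (4.2) gives (2.4a). The jumps have total area at most $C\varepsilon$, which together with (4.1) gives (2.4b).

Within a step, $\partial_td=W\circ\Pi$ a.e. in the liquid. By the disc property of $G^\Lambda$,
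$$\limsup_{t\uparrow t_\alpha}\,(d(x,t)-\varepsilon)_+\le(d(x,t_\alpha)-\varepsilon)_+ .$$
By (3.3) and (4.1), the function $1_{\{d>\varepsilon\}}W\circ\Pi$ differs from $v$ by at most $C\varepsilon$ in $L^1$. Induction over the steps gives $\partial_t(d-\varepsilon)_+\ge1_{\{d>\varepsilon\}}W\circ\Pi$. This is (2.4c). ∎

### 4.2 Passage to the limit

We use the fundamental theorem on Young measures [5] in the following form. Let $Z_n:(0,T)\to\mathbb R^{\mathbb N}$ be measurable, with each coordinate bounded in $L^1$. Along a subsequence, there is a measurable family of probability measures, concentrated for a.e. $t$ on the cluster points of $(Z_n(t))_n$, whose averages $\langle\cdot\rangle$ satisfy
$$\liminf_n\int_0^T\psi Z_n^j\,dt\ge\int_0^T\psi\,\langle Z^j\rangle\,dt .\tag{4.3}$$
Here $\psi\ge0$ is bounded and measurable, and $Z^j_n$ is any coordinate whose negative part is equi-integrable.

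**Theorem 4.2 (Convergence of the approximation).** *Let $\varepsilon_n\to0$ and $E_n\to E$ in $\mathcal U$, and let $\Omega_n$ be $\varepsilon_n$-solutions for $E_n$. Along a subsequence, $d_n(t)\to d(t)$ locally uniformly for a.e. $t$, and $\chi_n(t)\to\chi(t)$ in $L^1$ uniformly in $t$. The sets $\Omega(t)=\{d(t)>0\}$ have characteristic function $\chi(t)$ for a.e. $t$ and satisfy (i)–(iii) of Theorem 2.4.*

*Proof. Step 1: Compactness.* By (2.3), (2.4a) and Gronwall's lemma, $L_n\le L_*$ and $\int_0^TK_n\le C$. Testing (2.4b) with $1$ and with cutoffs at infinity shows that the areas tend to $|\Omega_0|$ and that no area escapes. Testing with a mollification of the sign of $\chi_n(t)-\chi_n(t')$ gives, for $0<\eta\le1$,
$$\|\chi_n(t)-\chi_n(t')\|_{L^1}\le C\eta+C\eta^{-1}\big(|t-t'|^{1/2}+\varepsilon_n\big).$$
Compactness in $BV$ and the Arzelà–Ascoli argument yield a continuous uniform limit $\chi$. We may assume that $\mathbf u_n$ converges weakly in $L^2$ and that $E_n(t)\to E(t)$ a.e.

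For $0\le\phi\in C_c(\mathbb R^2)$, (2.4c) and (3.3) show that $t\mapsto\int(d_n+a_n)\phi$ is bounded in $BV(0,T)$. The functions $d_n$ are uniformly bounded and $1$-Lipschitz in space. Helly's theorem gives the asserted convergence of $d_n$.

*Step 2: Averaging.* Let $Z_n(t)$ consist of $K_n$, $Q_n$, and the integrals of $\pm\mathbf u_n$ and $v_n$ against a countable dense family of nonnegative test functions. For a.e. $t$, Proposition 3.3 applies to every cluster point $Z=(\bar K,\bar Q,\mathbf u_Z,\mu_Z)$. The set $\Omega(t)$ is the same for all cluster points, and its characteristic function is $\chi(t)$. The normal trace $V_Z$ of $\mathbf u_Z$ depends measurably on $Z$ by (2.2a).

By (4.3), $\langle\bar K\rangle\in L^1(0,T)$, and $\langle\mathbf u_Z\rangle$ is the weak limit of $\mathbf u_n$. By (3.4), the functions $t\mapsto\int(v_n)_-$ are equi-integrable. Hence (2.4c), (4.3) and Proposition 3.3(iii) give $\partial_td\ge\langle\mu_Z^a\rangle\in L^1$. It follows that
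$$\partial_td=W+\mathfrak s,\qquad W\in L^1_{\rm loc},\quad W\ge\langle\mu_Z^a\rangle,\quad\mathfrak s\ge0\text{ singular}.\tag{4.4}$$

*Step 3: $W$ is constant along normal rays.* By slicing [2, Section 3.11], for a.e. $x$ the derivative of $d(x,\cdot)$ is $W(x,\cdot)\,dt$ plus a nonnegative singular measure. So for a.e. $t$ and a.e. $x$, the number $W(x,t)$ is the approximate time derivative of $d(x,\cdot)$ at $t$. In particular, $W=0$ a.e. on $\{d=0\}$.

Let $x,x'$ be two such points on one normal ray of $\Omega(t)$, with $x$ farther from the boundary. The function $d(x,\cdot)-d(x',\cdot)$ is at most $|x-x'|$ and attains this value at $t$. Its approximate derivative therefore vanishes at $t$, and $W(x,t)=W(x',t)$.

We may thus regard $W(\cdot,t)$ as a function on $\Gamma(t)$. By (4.4) and Proposition 3.3(iii), $W\ge\langle V_Z\rangle$ a.e. on $\Gamma(t)$.

*Step 4: Conservation of area forces equality.* Put
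$$I_\delta(t)=\frac1\delta\int_{\{0<d<\delta\}}W\,dx=\int_{\Gamma(t)}Wj_\delta\,ds,\qquad j_\delta=\frac1\delta\int_0^\delta J\,dr .$$
Here $0\le j_\delta\le1+\rho|\kappa|$, and $j_\delta\to1$ a.e. as $\delta\to0$. Taking $q=1$ in (2.2a) gives $\int_\Gamma\langle V_Z\rangle=0$. Along a sequence $\delta\to0$, Proposition 3.3(i), dominated convergence and Fatou's lemma yield
$$I_\delta\ge-C\langle\bar K\rangle,\qquad\liminf_{\delta\to0}I_\delta\ge\int_{\Gamma(t)}\big(W-\langle V_Z\rangle\big)\ge0 .$$
On the other hand, the singular parts of the slices are nonnegative. By the chain rule, for a.e. $t_1<t_2$,
$$\int_{t_1}^{t_2}I_\delta\,dt\le\Big[\frac1\delta\int\min(d,\delta)\,dx\Big]_{t_1}^{t_2}\longrightarrow|\Omega(t_2)|-|\Omega(t_1)|=0 .$$
Fatou's lemma in time now shows that $W=\langle V_Z\rangle$ a.e.

*Step 5: Conclusion.* By (4.4), $\langle\mu_Z^a-V_Z\circ\Pi\rangle\le0$. The quantity being averaged is nonnegative in $\Omega^\flat(t)$, so it vanishes a.e. there for a.e. $Z$. By Proposition 3.3(iii), almost every cluster point gives a state on $\Omega(t)$ for $E(t)$.

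By Lemma 2.2, all these states have the same velocities $(\mathbf u,V)$. Hence $\mathbf u$ is the weak limit of $\mathbf u_n$, and $W=v$. This proves (i). With (2.4b) and (4.4), it proves (ii).

The function $Q(t)$ is measurable. Indeed, $\int_\Gamma\phi(y,V)\,ds=\lim_{\delta\to0}\delta^{-1}\int_{\{0<d<\delta\}}\phi(x,W)\,dx$ for bounded continuous $\phi$, and we may truncate. Finally, $Q_n\ge-C$ and $Q\le\langle\bar Q\rangle$. So (2.4a) and (4.3) give
$$L(t)\le\limsup_nL_n(t)\le\operatorname{Per}(\Omega_0)-\int_0^tQ .\qquad∎$$

### 4.3 Existence of flows and optimal controls

*Proof of Theorem 2.4.* Approximate $E$ in $\mathcal U$ by step functions. Proposition 4.1 and Theorem 4.2 give a flow. For an arbitrary flow, apply Theorem 4.2 to its defining sequence. ∎

*Proof of Theorem 2.5.* By Theorem 4.2, for each $k$ there is a $1/k$-solution whose control is within $1/k$ of $E^k$ and whose characteristic function is within $1/k$ of $\chi^k$ in $L^1$, uniformly in time. Applying Theorem 4.2 to this diagonal sequence proves the first assertion.

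Along a minimizing sequence for (P), the controls lie in a sublevel set of $\mathcal R$, so a subsequence converges. The functional $\mathcal R$ is lower semicontinuous because its sublevel sets are closed. The first assertion and the lower semicontinuity of $\mathcal J$ give a minimizer. ∎

## 5. Uniqueness while a regular solution exists

We prove Theorem 2.6. Constants may now depend on $\Omega^*$ and on the Lipschitz constant of $E$.

Let $\Omega_n$ converge to the given flow as in Theorem 4.2, and put
$$\ell_n(t)=\operatorname{Per}(\Omega_0)+\varepsilon_n-\int_0^tQ_n\ \ge\ L_n(t).$$
We claim that for all $t\le T^*$,
$$\chi(t)=\chi^*(t),\qquad\limsup_n\ell_n(t)\le L^*(t).\tag{5.1}$$
This holds at $t=0$. It passes to increasing limits of times, since $\chi$ is continuous and $Q_n\ge-C$. It therefore suffices to extend (5.1) from a time $t_0<T^*$ to a short interval $[t_0,t_1]$.

*Step 1: The relative energy.* Use tubular coordinates $(\sigma,\eta)$ around the reference curve, with $\eta$ reparametrized so that $dx=d\sigma\,d\eta$. Let $g$ be a mollification of $h^*$ in $(\sigma,t)$. The functions $g,g_\sigma,g_{\sigma\sigma},g_t,g_{\sigma t}$ are bounded independently of the mollification scale. The error
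$$\delta(t)=\|g-h^*\|_{H^2}+\|g_t-h^*_t\|_{L^2}$$
is bounded, and it tends to zero in $L^1(dt)$ with that scale.

Let $\mathbf n(\sigma,\eta,z)$ be the outer unit normal of a graph through $(\sigma,\eta)$ with slope $z$. Let $\psi$ be a smooth cutoff with small support, with $\psi(z)=1-z^2$ near $0$ and $0\le\psi<1$ away from $0$. Define
$$\xi=\psi(\eta-g)\,\mathbf n(\sigma,\eta,g_\sigma).$$
This field is smooth and uniformly Lipschitz in $(x,t)$. Its divergence differs from the curvature of the graph of $g$ by at most $C|\eta-g|$.

For a state on a regular set $\Omega$ with forcing $\tilde E\in\mathcal E_{ad}$, put
$$e=\int_\Gamma(1-\xi\cdot\nu)=L-\int_\Omega\operatorname{div}\xi,\qquad R=\int_\Gamma\big((\kappa-\operatorname{div}\xi)V-\partial_t\xi\cdot\nu\big).$$
We shall find $\theta_0>0$ and $C$ such that, for a.e. $t$ near $t_0$,
$$R\le C\big(e+\delta(t)+\|\tilde E-E(t)\|_\infty\big),\tag{5.2}$$
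provided that $L\le L_*$ and that $|\Omega\triangle\Omega^*(t)|$ and the mollification scale are at most $\theta_0$.

*Step 2: Reduction to a graph.* By (2.3), $R\le C-cK$. In proving (5.2) we may therefore assume that $K\le C/c$ and $e\le\theta_0$.

If $\theta_0$ is small, then $\Omega$ splits into two unions of components, $\Omega'$ and $\Omega''$. The set $\Omega'$ is bounded by a graph $h$ that is $C^1$-close to $h^*$ and bounded in $H^2$, and $\Omega''$ has small area.

To see this, apply Proposition 3.3 to any sequence of such sets with $\theta_0\to0$ and convergent times. The limit is an open subset of $\Omega^*$ of full measure. Since $e\to0$, its chords lie in $\partial\Omega^*$. Nearest points are dense in its boundary, so the limit equals $\Omega^*$. Finitely many compact subarcs of chords cover $\partial\Omega^*$. By Section 3.3, their approximating arcs fit together to form the graph $h$ and bound $\Omega'$.

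On $\Omega''$, the isoperimetric inequality gives $|\int_{\Omega''}\operatorname{div}\xi|\le C|\Omega''|^{1/2}L''$. Its contribution to $e$ is thus at least $L''/2$. By (2.3), its contribution to $R$ is at most $\int_{\Gamma''}(C+C|V|-DV^2)\le CL''$. We may therefore assume that $\Omega=\Omega'$.

*Step 3: The estimate for a graph.* Now $e=\int\mathcal G(\sigma,h,h_\sigma,g,g_\sigma)\,d\sigma$, where $\mathcal G$ is smooth and comparable to $(h-g)^2+(h_\sigma-g_\sigma)^2$. Put $\dot h=V\,ds/d\sigma$. The first variation formula gives
$$R=\int(\kappa-\operatorname{div}\xi)(\dot h-g_t)\,d\sigma+\int\big[(\mathcal G_h+\mathcal G_g)\,g_t+(\mathcal G_{h_\sigma}+\mathcal G_{g_\sigma})\,g_{\sigma t}\big]\,d\sigma .$$
The function $\mathcal G$ vanishes to second order on the diagonal, and so do its derivatives along the diagonal. Hence the second integral is at most $Ce$.

In the first integral we may replace $g_t$ by $h_t^*$ at the cost of $C\delta$. We also have $\|\operatorname{div}\xi-\kappa^*\|_{L^2(d\sigma)}\le C(\sqrt e+\delta)$ on the graph of $h$.

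Subtract the two conditions (1.1c) at equal values of $\sigma$. Since $\dot h$ and $h^*_t$ have the signs of $V$ and $V^*$, (1.1d) gives $(\lambda-\lambda^*)(\dot h-h_t^*)\ge0$. Moreover,
$$V-V^*=(\dot h-h_t^*)\frac{d\sigma}{ds}+O\big(|h-h^*|+|h_\sigma-h_\sigma^*|\big).$$
The term $D(V-V^*)$ thus absorbs the errors by Young's inequality, and
$$R\le\int(p-p^*)(\dot h-h^*_t)\,d\sigma+C\big(e+\delta+\|\tilde E-E\|_\infty\big).$$

Pull $p$ back to $\Omega^*$ by the bi-Lipschitz map $(\sigma,\eta)\mapsto(\sigma,\eta+\psi(\eta-h^*)(h-h^*))$. The Dirichlet form acquires a uniformly elliptic matrix $A$ with $\|A-I\|_{L^2}\le C\|h-h^*\|_{H^1}$. Testing both copies of (2.2a) with $q=p-p^*$ gives
$$\beta\int q\,(\dot h-h_t^*)\,d\sigma=-\int_{\Omega^*}A\nabla q\cdot\nabla q-\int_{\Omega^*}(A-I)\nabla p^*\cdot\nabla q\le C\|\nabla p^*\|_\infty^2\|h-h^*\|^2_{H^1}.$$
The gradient $\nabla p^*$ is bounded by Schauder estimates, since $\Omega^*$ is uniformly $C^{1,1}$ and $V^*$ is uniformly Lipschitz. This proves (5.2).

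*Step 4: Gronwall's lemma.* Decrease $\theta_0$ below the area of every component of $\mathbb R^2\setminus\partial\Omega^*(t)$ for $t$ near $t_0$. By uniform convergence and continuity, there is $t_1>t_0$ such that $|\Omega_n(t)\triangle\Omega^*(t)|\le\theta_0$ on $[t_0,t_1]$ for large $n$.

Put $\mathcal F_n=\ell_n-\int_{\Omega_n}\operatorname{div}\xi\ge e_n$. By (2.3) and (2.4b) with $\phi=\operatorname{div}\xi$,
$$\mathcal F_n(t)\le\mathcal F_n(t_0)+\int_{t_0}^tR_n+o(1).$$
Apply (5.2) and Gronwall's lemma, let $n\to\infty$, and then remove the mollification. With $\xi^*$ the uniform limit of $\xi$, and using (5.1) at $t_0$, we obtain
$$\operatorname{Per}(\chi(t))\le\limsup_n\ell_n(t)\le-\int\xi^*\cdot dD\chi(t).$$
Since $|\xi^*|\le1$, with strict inequality off $\partial\Omega^*(t)$, the function $\chi(t)$ is constant on each component of $\mathbb R^2\setminus\partial\Omega^*(t)$. By the choice of $\theta_0$, it equals $\chi^*(t)$. The right side then equals $L^*(t)$, which proves (5.1).

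Finally, for a.e. $t\le T^*$, the set $\Omega(t)$ is an open subset of $\Omega^*(t)$ of full measure with $L(t)\le L^*(t)$. By Definition 2.1(b), its contact line covers almost all of $\partial\Omega^*(t)$, so it has no wall inside $\Omega^*(t)$. By Definition 2.1(a), it has no boundary point there either. Hence $\Omega(t)=\Omega^*(t)$. ∎

## 6. Conclusions and future directions

The inertia-free sharp interface EWOD model can be continued through all topological changes while keeping its pointwise pinning law. This makes the free boundary a legitimate decision variable and yields optimal switching patterns over the full horizon.

The results have limits. We do not claim uniqueness after the first singularity, so (P) minimizes over all flows of a control. No force balance is asserted at the tip of a cusp, where a liquid film of vanishing thickness may be attached in the approximation. Theorem 2.6 assumes that a regular solution exists. The proofs use $D>0$, continuous profiles and the absence of inertia, and they do not establish convergence of the time discretization in [4, 24]. That convergence, and stationarity conditions for (P), remain open.

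## References

1. Alberti, G. & DeSimone, A., Quasistatic evolution of sessile drops and contact angle hysteresis. *Arch. Ration. Mech. Anal.* **202** (2011), 295–348.
2. Ambrosio, L., Fusco, N. & Pallara, D., *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.
3. Anand, R. & Kothare, M. V., Optimal control and closed-loop stability of droplet transport in a microchannel. arXiv:2609.19320.
4. Antil, H., Hintermüller, M., Nochetto, R. H., Surowiec, T. M. & Wegner, D., Finite horizon model predictive control of electrowetting on dielectric with pinning. *Interfaces Free Bound.* **19** (2017), 1–30.
5. Balder, E. J., A general approach to lower semicontinuity and lower closure in optimal control theory. *SIAM J. Control Optim.* **22** (1984), 570–598.
6. Bonart, H. & Kahle, C., Optimal control of sliding droplets using the contact angle distribution. arXiv:2002.02273.
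7. Brakke, K. A., *The Motion of a Surface by Its Mean Curvature*. Princeton University Press, 1978.
8. Chambolle, A. & Laux, T., Mullins–Sekerka as the Wasserstein flow of the perimeter. arXiv:1910.02508.
9. Chan, T. F. & Esedoḡlu, S., Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.* **65** (2005), 1817–1837.
10. Fischer, J., Hensel, S., Laux, T. & Simon, T. M., The local structure of the energy landscape in multiphase mean curvature flow: Weak-strong uniqueness and stability of evolutions. arXiv:2003.05478.
11. Fischer, J., Hensel, S., Laux, T. & Simon, T. M., A weak-strong uniqueness principle for the Mullins–Sekerka equation. Preprint, 2024.
12. Hensel, S. & Stinson, K., Weak solutions of Mullins–Sekerka flow as a Hilbert space gradient flow. *Arch. Ration. Mech. Anal.* **248** (2024).
13. Julin, V. & Niinikoski, J., Quantitative Alexandrov theorem and asymptotic behavior of the volume preserving mean curvature flow. arXiv:2005.13800.
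14. Kim, L. & Tonegawa, Y., On the mean curvature flow of grain boundaries. *Ann. Inst. Fourier* **67** (2017), 43–142.
15. Luckhaus, S. & Sturzenhecker, T., Implicit time discretization for the mean curvature flow equation. *Calc. Var. Partial Differential Equations* **3** (1995), 253–271.
16. Maggi, F., *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, 2012.
17. Montiel, S. & Ros, A., Compact hypersurfaces: The Alexandrov theorem for higher order mean curvatures. In *Differential Geometry*, Longman, 1991, pp. 279–296.
18. Nittka, R., Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains. *J. Differential Equations* **251** (2011), 860–880.
19. Nochetto, R. H., Salgado, A. J. & Walker, S. W., A diffuse interface model for electrowetting with moving contact lines. arXiv:1112.5758.
20. Otto, F., Dynamics of labyrinthine pattern formation in magnetic fluids: A mean-field theory. *Arch. Ration. Mech. Anal.* **141** (1998), 63–103.
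21. Röger, M., Existence of weak solutions for the Mullins–Sekerka flow. *SIAM J. Math. Anal.* **37** (2005), 291–301.
22. Rossi, R. & Savaré, G., Gradient flows of non convex functionals in Hilbert spaces and applications. *ESAIM Control Optim. Calc. Var.* **12** (2006), 564–614.
23. Soner, H. M., Motion of a set by the curvature of its boundary. *J. Differential Equations* **101** (1993), 313–372.
24. Walker, S. W., Bonito, A. & Nochetto, R. H., Mixed finite element method for electrowetting on dielectric with contact line pinning. *Interfaces Free Bound.* **12** (2010), 85–119.
25. Walker, S. W., Shapiro, B. & Nochetto, R. H., Electrowetting with contact line pinning: Computational modeling and comparisons with experiments. *Phys. Fluids* **21** (2009), 102103.
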